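\documentclass[a4paper,10pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amssymb,algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}

\title[Sparse moment relaxations without running intersections]{Finite convergence and minimizer extraction in sparse moment relaxations without the running intersection property}
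\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fantuzzi and Fuentes proved that a correlatively sparse moment vector with flat moment matrices has an atomic representing measure if the cliques have the running intersection property. We replace this assumption with a topological one. Regard the rank of the moment matrix as a function on the cliques and their overlaps: it suffices that the superlevel sets of this function have simply connected components. This condition covers both their theorem and Lasserre's rank-one criterion, and it can hold on meshes of arbitrarily large treewidth. We obtain a sharp bound on the number of atoms needed, converses that show in what sense the condition is optimal, and an exact test for flat vectors on any clique cover. We also characterize the covers on which flatness alone suffices when all ranks are at most $r$.
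\end{abstract}

\maketitle

\section{Introduction}

A moment relaxation replaces a polynomial optimization problem (POP) with a semidefinite program whose value is a lower bound for the minimum \cite{Las01}. If each term of the problem involves only a small group of variables, called a clique, one can work with one small moment matrix per clique \cite{Waki,Las06}. Flat moment matrices then give an atomic measure on each clique, and the relaxation is exact if these measures are the marginals of a single one.

Fantuzzi and Fuentes \cite{FF} showed that they are, provided that suitable overlaps are also flat and that the cliques have the running intersection property. This property is expensive: on an $L\times L$ grid it forces a clique with more than $L$ variables. Yet it cannot simply be deleted. They report knowing only one flat rank condition that does without it, namely Lasserre's requirement that all overlaps have rank one \cite[\S1.3]{FF}. We show that both criteria are instances of one condition on the ranks, which makes sense for arbitrary cliques. Section~\ref{ss:results} states our results and Section~\ref{ss:previous} compares them with the literature.

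\subsection{Sparse POPs and their moment relaxations}
Let the cliques $\Delta_1,\dots,\Delta_m$ cover $[n]=\{1,\dots,n\}$, with none contained in another. Write $\x_A$ for the subvector of $\x\in\R^n$ indexed by $A\subseteq[n]$. Given polynomials $f_i$ and polynomial vectors $\g_i$, consider
\begin{equation}\label{pop}\tag{POP}
f^*=\inf_{\x\in K}f(\x),\qquad f(\x)=\sum_{i=1}^m f_i(\x_{\Delta_i}),\qquad K=\{\x:\ \g_i(\x_{\Delta_i})\ge0\ \ \forall i\}.
\end{equation}
The unconstrained case corresponds to $\g_i=1$. Put $d_i=\max\{1,\lceil\frac12\deg\g_i\rceil\}$ and fix an integer $\omega\ge\max\{\frac12\deg f,d_1,\dots,d_m\}$. Throughout, $\y=(y_\alpha)$ is a real vector indexed by the $\alpha\in\mathbb N^n$ that have degree at most $2\omega$ and are supported in a clique. A positive Borel measure $\mu$ \emph{represents} $\y$ if $y_\alpha=\int\x^\alpha\,d\mu$ for all such $\alpha$.

If $A$ is a subset of a clique, the moment matrix $\M^d_A(\y)=(y_{\alpha+\alpha'})$ is indexed by the multi-indices of degree at most $d$ supported in $A$. The localizing matrix $\M^\omega_{\Delta_i}(\g_i\y)$ has one diagonal block $(\sum_\gamma g_\gamma y_{\alpha+\alpha'+\gamma})$ for each entry $g=\sum_\gamma g_\gamma\x^\gamma$ of $\g_i$, indexed by the multi-indices of degree at most $\omega-\lceil\frac12\deg g\rceil$ supported in $\Delta_i$. The sparse relaxation imposes
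\begin{equation}\label{lmi}
\M^\omega_{\Delta_i}(\y)\succeq0,\qquad \M^\omega_{\Delta_i}(\g_i\y)\succeq0\qquad\forall i\in[m].
\end{equation}
Writing $f=\sum_\alpha f_\alpha\x^\alpha$, its value is
\begin{equation}\label{mom}\tag{MOM}
f^*_\omega=\inf\Big\{\sum\nolimits_\alpha f_\alpha y_\alpha:\ y_{\mathbf 0}=1\text{ and \eqref{lmi} holds}\Big\}\le f^*.
\end{equation}
The running intersection property asks that, for some ordering of the cliques,
\begin{equation}\label{rip}\tag{RIP}
\forall i>1\quad\exists j(i)<i:\qquad \Delta_i\cap(\Delta_1\cup\dots\cup\Delta_{i-1})\subseteq\Delta_{j(i)}.
\end{equation}
We do not assume it.

\subsection{Main results}\label{ss:results}
We view a finite family of sets as a topological space through its order complex, whose simplices are the chains under inclusion. In particular, the family is connected if any two members are joined by a sequence of members in which consecutive terms are comparable.

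A \emph{frame} is a family $\F$ of nonempty subsets of cliques that contains every clique and is such that $\{A\in\F:k\in A\}$ is connected for each $k\in[n]$. It lists the overlaps that one chooses to inspect. Every cover has one: the nonempty sets $\Delta_i\cap\Delta_j$ with $i,j\in[m]$ form the \emph{pairwise frame}. We say that $\y$ is \emph{flat on $\F$} if it is nonzero, satisfies \eqref{lmi}, and satisfies
\begin{alignat}{2}
\rank\M^\omega_{\Delta_i}(\y)&=\rank\M^{\omega-d_i}_{\Delta_i}(\y)\qquad&&\forall i\in[m],\label{flat1}\\
\rank\M^\omega_A(\y)&=\rank\M^{\omega-1}_A(\y)&&\forall A\in\F.\label{flat2}
\end{alignat}
The \emph{rank function}, its maximum and its superlevel sets are
\[
\rho(A)=\rank\M^\omega_A(\y),\qquad R=\max_{A\in\F}\rho(A),\qquad \F_t=\{A\in\F:\rho(A)\ge t\}.
\]
Our replacement for \eqref{rip} is the following \emph{trivial covering} condition:
\begin{equation}\label{tc}\tag{TC}
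\text{for each $t\ge2$, every $t$-sheeted covering of $\F_t$ is trivial.}
\end{equation}
Section~\ref{ss:cov} defines coverings in elementary terms. Condition \eqref{tc} holds whenever all components of $\F_2,\dots,\F_R$ are simply connected.

If $\y$ is flat on $\F$ and $A\in\F$, the entries of $\y$ supported in $A$ have a unique representing measure $\mu_A$. Let $X_A$ be its support, which has $\rho(A)$ points, and set
\[
\X=\{\x\in\R^n:\ \x_{\Delta_i}\in X_{\Delta_i}\ \ \forall i\in[m]\}.
\]
This is a finite subset of $K$, which for a general cover may be empty.

\begin{theorem}\label{thm:main}
Let the clique cover be arbitrary. Let $\y$ be flat on a frame $\F$ and assume \eqref{tc}. Let $c_t$ be the number of components of $\F_t$, and put $N=1+\sum_{t\ge2}c_t$.
\begin{enumerate}[\rm(i)]
\item The vector $\y$ has a representing measure whose support is exactly $\X\subseteq K$. In particular, every atom of every $\mu_{\Delta_i}$ extends to a point of $\X$.
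\item The representing measures of $\y$ form a polytope of dimension $|\X|-N$. All of them have at least $R$ atoms, and one of them has at most $N$.
\end{enumerate}
\end{theorem}

The bound $N$ is attained for generic weights (Remark~\ref{rem:N}). Finite convergence follows by the usual argument.

\begin{corollary}\label{cor:pop}
If an optimal solution of \eqref{mom} is flat on a frame and satisfies \eqref{tc}, then $f_\omega^*=f^*$ and every point of the nonempty set $\X$ solves \eqref{pop}.
\end{corollary}
\begin{proof}
The measure $\mu$ in Theorem~\ref{thm:main}(i) is a probability measure on $K$, so $f^*\le\int f\,d\mu=f_\omega^*\le f^*$. Hence $f=f^*$ at each of its atoms.
\end{proof}

One need not verify \eqref{tc} in order to extract minimizers, and the moment problem remains tractable if the superlevel sets have few holes. Let $\beta_t$ be the first Betti number of $\F_t$ modulo $2$, and let $\beta$ be the sum of $\beta_t$ over the values $t\ge2$ taken by $\rho$. Condition \eqref{tc} implies $\beta=0$.

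\begin{theorem}\label{thm:test}
Let $\y$ be flat on a frame $\F$. Given the measures $\mu_A$, one can decide whether $\y$ has a representing measure, and construct one if so, by a graph search and a linear feasibility problem with at most $(1+R|\F|)R^\beta$ unknowns. If $\beta=0$, the linear problem is not needed, the measure found has at most $N$ atoms, and the number of arithmetic operations is polynomial in $n$, $|\F|$ and $R$.
\end{theorem}

Next we ask whether \eqref{tc} can be weakened. Call a frame \emph{closed} if it contains all nonempty intersections of its members. Each variable $k$ then lies in a smallest member $A(k)$. A closed frame is \emph{full} if every member equals $A(k)$ for some $k$. Any closed frame can be made full without changing its inclusion order: for each member, add a new variable to that member and to all members containing it.

A nondecreasing function $\rho:\F\to\{1,2,\dots\}$ \emph{forces a measure} if, in the unconstrained case and for every $\omega$, each vector that is flat on $\F$ with rank function $\rho$ has a representing measure. A function is \emph{ordered like} $\rho$ if it equals $\varphi\circ\rho$ for a strictly increasing map $\varphi$ of the positive integers with $\varphi(1)=1$.

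\begin{theorem}\label{thm:sharp}
Let $\F$ be a closed frame and let $\rho:\F\to\{1,2,\dots\}$ be nondecreasing.
\begin{enumerate}[\rm(a)]
\item If $\rho$ is constant, then it forces a measure if and only if \eqref{tc} holds.
\item If $\F$ is full, then all functions ordered like $\rho$ force a measure if and only if every finite covering of every $\F_t$, $t\ge2$, is trivial.
\item If $\F$ is full and $\rho$ forces a measure, then $\beta=0$.
\end{enumerate}
\end{theorem}

By (b), on full frames Theorem~\ref{thm:main} contains every valid criterion that only compares the ranks $\rho(A)$ with each other and with $1$. For planar meshes with a variable on every cell, (c) shows that \eqref{tc} is necessary even if the values of the ranks are used (Section~\ref{ss:mesh}). Fullness cannot be omitted from (c); see Section~\ref{ss:fail}.

Our last result settles, for every cover, what follows from a uniform bound on the ranks. Let $G$ be the graph on $[n]$ in which two variables are adjacent if they share a clique.

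\begin{theorem}\label{thm:low}
Fix a clique cover and integers $r\ge2$ and $\omega\ge2$. The following are equivalent.
\begin{enumerate}[\rm(i)]
\item For all constraints with $d_i\le\omega$, every $\y$ that is flat on the pairwise frame and has $R\le r$ has an atomic representing measure on $K$.
\item The graph $G$ is chordal, and every set of at most $r+1$ pairwise adjacent variables lies in some $\Delta_i$.
\end{enumerate}
\end{theorem}

Without the bound $r+1$, condition (ii) is the classical description of \eqref{rip}. With it, (ii) is strictly weaker. For example, it holds for the cover by all $(r+1)$-element subsets of $[n]$, which violates \eqref{rip} when $n\ge r+2$.

\subsection{Relation to previous work}\label{ss:previous}
The main theorem of \cite{FF} assumes \eqref{rip} and flatness on the family consisting of the cliques and the sets $\Delta_i\cap\Delta_{j(i)}$. It extends \cite[Theorem~3.5]{NQTZ}, where the ranks must also be equal. Lasserre's criterion \cite[Theorem~3.7]{Las06} assumes flat cliques and overlaps of rank one. Condition \eqref{tc} is automatic in all three cases (Section~\ref{ss:old}). Theorem~\ref{thm:main}(i) also extends the description of the maximal support in \cite[\S4.2]{FF}.

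Some related results address different questions. Without \eqref{rip}, \cite[Theorem~3.3]{NQTZ} certifies exactness once a point of $\X$ is known, but it does not say when one exists. Sun \cite{Sun} studies which atoms of a single clique extend to minimizers when the relaxation is already known to be exact. Guo \cite{Guo} treats matrix-valued problems under \eqref{rip}.

Vorob'ev \cite{Vor} proved that consistent marginals always extend precisely when the cover is acyclic, that is, when \eqref{rip} holds. Theorem~\ref{thm:low} is a version of his theorem for supports of bounded size. Conditions resembling its part (ii) appear in \cite{Ma} for classes of relations over bounded alphabets.

The closest precedent for our method is due to Chen \cite{Chen}. He showed that all diagrams over a finite poset can be amalgamated if and only if \emph{every} upward-closed subset is simply connected, and our descending induction follows his idea of removing minimal elements. We test only one chain of such subsets, selected by the ranks. We must therefore remove whole level sets, around which the atoms could be permuted; Proposition~\ref{prop:untwist} rules this out.

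Finally, an equality of ranks between nested sets is a functional dependency. Database theorists have studied when such dependencies make a cyclic scheme of relations behave like an acyclic one \cite{LMG,SS}. Cohomological obstructions to gluing are familiar from quantum contextuality \cite{AMB}, and the connectivity required of a frame is that of a region graph \cite{YFW}.

\section{Preliminaries}

This section fixes the language of coverings, describes the local measures, and recalls how to glue measures along a forest.

\subsection{Systems, sections and coverings}\label{ss:cov}
A \emph{system} $E$ on a finite family $\U$ of sets consists of nonempty finite sets $E_A$, $A\in\U$, and restriction maps $E_B\to E_A$, $\xi\mapsto\xi|_A$, for $A\subseteq B$. These maps must be the identity for $A=B$, and must satisfy $(\xi|_B)|_A=\xi|_A$ for $A\subseteq B\subseteq C$ and $\xi\in E_C$. A \emph{section} is a choice of elements $\xi_A\in E_A$ with $\xi_B|_A=\xi_A$ whenever $A\subseteq B$.

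The system is an \emph{$s$-sheeted covering} if every $E_A$ has $s$ elements and every restriction map is bijective. A covering is \emph{trivial} if each element of each $E_A$ lies on a section. These are the covering spaces of the order complex in combinatorial form \cite[\S1]{Qui}, so they are all trivial if the components of $\U$ are simply connected. Adding constant sheets turns a nontrivial covering into a nontrivial covering with any larger number of sheets.

A \emph{cocycle} assigns a value $\epsilon(A,B)\in\mathbb F_2$ to each pair $A\subseteq B$ in $\U$, in such a way that
\[
\epsilon(A,C)=\epsilon(A,B)+\epsilon(B,C)\qquad\text{for }A\subseteq B\subseteq C.
\]
It is a \emph{coboundary} if $\epsilon(A,B)=h(A)+h(B)$ for some $h:\U\to\mathbb F_2$. For $\U=\F_t$, the number $\beta_t$ is the dimension of the space of cocycles modulo coboundaries. Up to relabelling, the two-sheeted coverings are the systems with $E_A=\mathbb F_2$ and $\xi|_A=\xi+\epsilon(A,B)$ for a cocycle $\epsilon$, and the trivial ones correspond to coboundaries. Thus $\beta_t=0$ if and only if all two-sheeted coverings of $\F_t$ are trivial. In particular, \eqref{tc} implies $\beta=0$.

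\subsection{The local measures}
We use the flat extension theorem of Curto and Fialkow in the following form; see \cite[Theorem~1.6]{CF}, \cite[Theorem~1.6]{Lau05} and \cite[\S5]{Lau09}.

\begin{theorem}\label{thm:CF}
Suppose $\M_A^\omega(\y)$ is positive semidefinite and has the same rank as $\M_A^{\omega-1}(\y)$. Then the entries of $\y$ supported in $A$ have exactly one representing measure on $\R^A$, and it has $\rank\M_A^\omega(\y)$ atoms. If $A=\Delta_i$ and \eqref{lmi} and \eqref{flat1} hold, then $\g_i\ge0$ at these atoms.
\end{theorem}

Let $\y$ be flat on $\F$. Theorem~\ref{thm:CF} provides the measures $\mu_A$ and shows that $\X\subseteq K$. All $\mu_A$ have mass $y_{\mathbf 0}$, which is positive because $\y\ne0$. We normalize $y_{\mathbf 0}=1$.

For $A\subseteq B$ in $\F$, uniqueness shows that $\mu_A$ is the marginal of $\mu_B$. The supports $X_A$ therefore form a system $X$ under coordinate projection. The map $X_B\to X_A$ is onto, and it is bijective if $\rho(A)=\rho(B)$.

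\begin{lemma}\label{lem:points}
The map $\x\mapsto(\x_A)_{A\in\F_2}$ is a bijection from $\X$ to the set of sections of $X$ over $\F_2$. A measure represents $\y$ if and only if it is a probability measure on $\X$ with marginal $\mu_A$ for every $A\in\F_2$. If such a measure exists, each element of each $X_A$ lies on a section over $\F$.
\end{lemma}
\begin{proof}
Every member of $\F$ lies in a clique, so a point of $\X$ defines a section over $\F$. Conversely, a section $\xi$ over $\F_2$ extends uniquely to $\F$, because the remaining sets $X_A$ are singletons. The members containing a variable $k$ form a connected family, so the $k$th coordinate of $\xi_A$ is the same for all of them. These coordinates define the unique point of $\X$ that induces $\xi$.

By uniqueness in Theorem~\ref{thm:CF}, a measure represents $\y$ exactly when it has marginal $\mu_A$ for all $A\in\F$. Such a measure is concentrated on $\X$, and its support projects onto each $X_A$. For a probability measure on $\X$, the marginal conditions outside $\F_2$ hold automatically.
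\end{proof}

\subsection{Gluing along a forest}
The next lemma is the classical construction of \cite{Vor} and \cite[Lemma~6.4]{Las06}, together with the counts that we need.

\begin{lemma}\label{lem:forest}
Let each vertex $v$ of a finite forest $T$ carry a finite set $S_v$ and a probability measure $w_v$ with support $S_v$. Let each edge $e$, with endpoints $e^+$ and $e^-$, carry a map $p_e:S_{e^+}\to S_{e^-}$ that pushes $w_{e^+}$ forward to $w_{e^-}$. Put
\begin{gather*}
\Omega=\Big\{\xi\in\prod\nolimits_vS_v:\ p_e(\xi_{e^+})=\xi_{e^-}\ \ \forall e\Big\},\\
N_T=1+\sum_v(|S_v|-1)-\sum_e(|S_{e^-}|-1).
\end{gather*}
Then the probability measures on $\Omega$ with marginals $w_v$ form a polytope of dimension $|\Omega|-N_T$. It contains a measure with support $\Omega$ and a measure with at most $N_T$ atoms.
\end{lemma}
\begin{proof}
Let $V\subseteq\R^\Omega$ be spanned by the constants and the functions of one coordinate. By induction on the number of vertices, we construct the two measures and show that $\dim V=N_T$. This suffices, since the polytope consists of the nonnegative vectors that agree on $V$ with a strictly positive one. For the empty forest, $\Omega$ is a point and $N_T=1$.

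Otherwise, remove a vertex $v$ of degree at most one, and mark the data of the remaining forest $T'$ with primes. Then
\[
\Omega=\{(\xi',\eta)\in\Omega'\times S_v:\ q'(\xi')=q(\eta)\}.
\]
If $v$ lies on an edge $e$, the maps $q'$ and $q$ are the two sides of the equation for $e$, with values in $\Theta=S_{e^-}$. If $v$ is isolated, they map to a singleton $\Theta$. In both cases $N_T=N_{T'}+|S_v|-|\Theta|$.

Let $\nu'$ be a measure in the polytope for $T'$. The images of $\nu'$ under $q'$ and of $w_v$ under $q$ are the same measure $\theta$, whose support is $\Theta$. The measure
\[
\nu(\xi',\eta)=\frac{\nu'(\xi')\,w_v(\eta)}{\theta(q(\eta))}
\]
on $\Omega$ has marginals $\nu'$ and $w_v$, and it has full support if $\nu'$ does.

Alternatively, couple $\nu'$ and $w_v$ over each point of $\Theta$ by the north-west corner rule: pair two atoms, give the pair the smaller of their remaining masses, and repeat. Each step exhausts an atom and the last step exhausts two. If $\nu'$ has at most $N_{T'}$ atoms, the result has at most $N_{T'}+|S_v|-|\Theta|=N_T$.

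Finally, $\Omega$ projects onto both $\Omega'$ and $S_v$, so $V$ is the sum of copies of $V'$ and $\R^{S_v}$. A function in both copies is constant on each product $q'^{-1}(\tau)\times q^{-1}(\tau)$, and every function of $\tau\in\Theta$ lies in both. Hence $\dim V=N_{T'}+|S_v|-|\Theta|=N_T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{s:proof}

We first encode the compatibility conditions in a graph, which is a forest when $\beta=0$. We then show that \eqref{tc} allows the atoms to be labelled consistently wherever the rank is constant. Lemma~\ref{lem:forest} will finish the proof. Throughout, $\y$ is flat on $\F$.

\subsection{The rank graph}
Let $t\ge2$. A \emph{stratum} of level $t$ is a component of $\{A\in\F:\rho(A)=t\}$. A \emph{crossing} of level $t$ is a pair $(A,B)$ of members with $A\subset B$ and $t=\rho(A)<\rho(B)$. For crossings of the same level, write $(A,B)\le(A',B')$ if $A\subseteq A'$ and $B\subseteq B'$. A \emph{link} is a class of the equivalence relation generated by $\le$.

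Choose a crossing $(A_e,B_e)$ in each link $e$. The \emph{rank graph} $\Gamma$ has the strata as vertices and the links as edges, where $e$ joins the stratum $e^+$ of $B_e$ to the stratum $e^-$ of $A_e$. Two parallel edges count as a cycle. Let $\Gamma_t$ be the subgraph formed by the strata and links of level at least $t$.

The first lemma says that it is enough to check one crossing in each link.

\begin{lemma}\label{lem:prop}
Let $t\ge2$. Let $E$ be a system on $\F_t$ whose restriction maps $E_B\to E_A$ are injective when $\rho(A)=\rho(B)$. A family $(\xi_A)_{A\in\F_t}$ is a section if and only if it is a section on each stratum and $\xi_{B_e}|_{A_e}=\xi_{A_e}$ for each edge $e$ of $\Gamma_t$. Moreover, $\Gamma_t$ has $c_t$ components.
\end{lemma}
\begin{proof}
The conditions are clearly necessary. Assuming them, we prove $\xi_B|_A=\xi_A$ for all $A\subseteq B$ by descending induction on $\rho(A)$. If $\rho(A)=\rho(B)$, the two sets lie in one stratum and the identity is assumed.

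Now let $(A,B)\le(A',B')$ be crossings of the current level. Since $\rho(B)>\rho(A)$, the induction hypothesis gives $\xi_B=\xi_{B'}|_B$. Therefore
\[
\xi_B|_A=(\xi_{B'}|_{A'})|_A,\qquad \xi_A=\xi_{A'}|_A.
\]
The map $E_{A'}\to E_A$ is injective, so the desired identity holds for $(A,B)$ if and only if it holds for $(A',B')$. It holds for one crossing in each link, hence for all.

For the last claim, count the sections of the constant system $E_A=\{0,1\}$ in both descriptions.
\end{proof}

\begin{lemma}\label{lem:cycles}
The graph $\Gamma$ becomes a forest after deleting at most $\beta$ edges.
\end{lemma}
\begin{proof}
Examine the edges in order of decreasing level, and delete an edge if it closes a cycle with the edges kept so far. Let $J_t$ be the set of deleted edges of level $t$. The endpoints of an edge in $J_t$ are joined by a path of kept edges in $\Gamma_t$. It suffices to show $|J_t|\le\beta_t$.

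For $I\subseteq J_t$ and $A\subseteq B$ in $\F_t$, put $\epsilon_I(A,B)=1$ if $(A,B)$ belongs to a link in $I$, and $\epsilon_I(A,B)=0$ otherwise. Let $A\subseteq B\subseteq C$ in $\F_t$. If $(A,C)$ is not a crossing of level $t$, then neither is $(A,B)$ or $(B,C)$. If it is, then exactly one of these two pairs is such a crossing, and that pair is comparable with $(A,C)$, so it lies in the same link. Thus $\epsilon_I$ is a cocycle.

Suppose that $\epsilon_I(A,B)=h(A)+h(B)$ for some $h$. Then $h$ is constant on strata and agrees at the two ends of each kept edge of $\Gamma_t$. So it agrees at the two ends of each edge in $J_t$. But it differs at the two ends of each edge in $I$, whence $I=\varnothing$. Since $\epsilon_I=\sum_{e\in I}\epsilon_{\{e\}}$, the cocycles $\epsilon_{\{e\}}$ with $e\in J_t$ are linearly independent modulo coboundaries.
\end{proof}

\subsection{The strata are untwisted}\label{ss:untwist}
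On a stratum $Z$ of level $t$, the system $X$ is a $t$-sheeted covering. Call $Z$ \emph{untwisted} if this covering is trivial, and in that case let $S_Z$ be its set of sections. For each $A\in Z$, the evaluation map $S_Z\to X_A$ is onto by triviality and injective by connectedness. It identifies $\mu_A$ with a measure $w_Z$ on $S_Z$. This measure does not depend on $A$, because the restriction maps within $Z$ preserve weights.

If both ends of an edge $e$ are untwisted, the projection $X_{B_e}\to X_{A_e}$ becomes a map $p_e:S_{e^+}\to S_{e^-}$ that pushes $w_{e^+}$ to $w_{e^-}$. If all strata of $\Gamma_t$ are untwisted, Lemma~\ref{lem:prop} identifies the sections of $X$ over $\F_t$ with
\begin{equation}\label{omega}
\Omega_t=\Big\{\xi\in\prod\nolimits_{Z\in\Gamma_t}S_Z:\ p_e(\xi_{e^+})=\xi_{e^-}\text{ for all edges $e$ of }\Gamma_t\Big\}.
\end{equation}

A stratum need not be simply connected, even under \eqref{tc}. The point of the next proof is that gluing at the higher levels already untwists it along each of its links.

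\begin{proposition}\label{prop:untwist}
Under \eqref{tc}, the graph $\Gamma$ is a forest and every stratum is untwisted.
\end{proposition}
\begin{proof}
The first claim follows from Lemma~\ref{lem:cycles}, since $\beta=0$. For the second, we use descending induction. Fix $t\ge2$ and assume that all strata of level greater than $t$ are untwisted. By Lemma~\ref{lem:forest} applied to $\Gamma_{t+1}$, every element of every $X_B$ with $B\in\F_{t+1}$ lies on a section $\xi\in\Omega_{t+1}$. Hence, for each crossing $(A,B)$ of level $t$, the map
\[
\phi_{A,B}:\Omega_{t+1}\to X_A,\qquad \phi_{A,B}(\xi)=\xi_B|_A,
\]
is onto. Its fibres partition $\Omega_{t+1}$ into $t$ classes.

If $(A,B)\le(A',B')$, then $\phi_{A,B}(\xi)=\phi_{A',B'}(\xi)|_A$. Since $X_{A'}\to X_A$ is bijective, the two partitions coincide. The partition thus depends only on the link. Number its classes once for each link, and let $\psi_{A,B}(j)$ be the value of $\phi_{A,B}$ on the $j$th class. We obtain bijections $\psi_{A,B}:[t]\to X_A$ with
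\begin{equation}\label{psi}
\psi_{A,B}(j)=\psi_{A',B'}(j)|_A\qquad\text{whenever }(A,B)\le(A',B').
\end{equation}

Define $E$ on $\F_t$ by $E_A=X_A$ if $\rho(A)=t$, and $E_A=[t]$ if $\rho(A)>t$. As restriction maps, use those of $X$ between members of rank $t$, the identity between members of larger rank, and $\psi_{A,B}$ for crossings of level $t$. The composition rule for $A\subseteq B\subseteq C$ needs checking only if $(A,C)$ is a crossing of level $t$. If $\rho(B)=t$, it is \eqref{psi} for $(A,C)\le(B,C)$. If $\rho(B)>t$, it is \eqref{psi} for $(A,B)\le(A,C)$.

So $E$ is a $t$-sheeted covering of $\F_t$, and it is trivial by \eqref{tc}. It coincides with $X$ on the strata of level $t$, which are therefore untwisted.
\end{proof}

\subsection{Assembling the representing measures}\label{ss:end}
We now use only that $\Gamma$ is a forest and that all strata are untwisted. By Lemma~\ref{lem:points} and \eqref{omega}, the set $\X$ is identified with $\Omega_2$, and the representing measures of $\y$ with the probability measures on $\Omega_2$ that have marginals $w_Z$. Apply Lemma~\ref{lem:forest} with $T=\Gamma$.

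A stratum of level $s$ has $|S_Z|=s$, and a link of level $s$ has $|S_{e^-}|=s$. Each belongs to exactly $s-1$ of the forests $\Gamma_2,\Gamma_3,\dots$. Since $\Gamma_t$ has $c_t$ components,
\[
N_\Gamma=1+\sum_{t\ge2}\big(\#\text{vertices of }\Gamma_t-\#\text{edges of }\Gamma_t\big)=1+\sum_{t\ge2}c_t=N.
\]
Finally, the support of any representing measure projects onto every $X_A$, so it has at least $R$ points. This proves Theorem~\ref{thm:main}.\qed

\begin{remark}\label{rem:N}
The bound $N$ cannot be lowered. Any positive weights on $\X$ give a flat vector with the same sets $X_A$, because the rank of the moment matrix of an atomic measure depends only on its support. The linear map from weights to marginals has rank $\dim V=N$. For almost all weights, the marginals therefore avoid the finitely many subspaces spanned by the images of $N-1$ Dirac measures on $\X$.
\end{remark}

\begin{remark}
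Flatness serves only to provide the unique, consistent measures $\mu_A$. The same proof glues any consistent family of finitely atomic probability measures on a frame, if \eqref{tc} holds with $\rho(A)$ defined as the number of atoms of $\mu_A$.
\end{remark}

\section{Recovering representing measures}\label{s:rec}

We now drop \eqref{tc} and prove Theorem~\ref{thm:test}. The remaining cycles of $\Gamma$ are handled by conditioning on the values at the deleted edges, as in cutset conditioning for graphical models \cite{Pearl}.

Suppose that all strata are untwisted. Let $J$ be the set of edges deleted in Lemma~\ref{lem:cycles}. For each $a=(a_e)\in\prod_{e\in J}S_{e^-}$, introduce an unknown number $\lambda^a\ge0$ and unknown nonnegative measures $w_Z^a$ on the sets $S_Z$. Writing $\sharp$ for the pushforward, consider the linear equations
\begin{equation}\label{lp}
\begin{aligned}
w_Z^a(S_Z)&=\lambda^a&&\text{for all $a$ and all strata }Z,\\
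p_e\sharp w^a_{e^+}&=w^a_{e^-}&&\text{for all $a$ and all edges $e$ of }\Gamma,\\
w^a_{e^-}&=\lambda^a\delta_{a_e}&&\text{for all $a$ and all }e\in J,\\
\textstyle\sum_aw_Z^a&=w_Z&&\text{for all strata }Z,\\
\textstyle\sum_a\lambda^a&=1.
\end{aligned}
\end{equation}
There are at most $(1+R|\F|)R^\beta$ scalar unknowns.

\begin{proposition}\label{prop:lp}
A vector that is flat on $\F$ has a representing measure if and only if every stratum is untwisted and \eqref{lp} has a nonnegative solution.
\end{proposition}
\begin{proof}
Let $\mu$ be a representing measure. By Lemma~\ref{lem:points}, every stratum is untwisted and $\mu$ may be viewed as a measure on $\Omega_2$. Restrict $\mu$ to the set where $\xi_{e^-}=a_e$ for all $e\in J$. The masses $\lambda^a$ and marginals $w_Z^a$ of these restrictions solve \eqref{lp}.

Conversely, take a nonnegative solution. For each $a$ with $\lambda^a>0$, apply Lemma~\ref{lem:forest} to the forest $\Gamma-J$ and the measures $w_Z^a/\lambda^a$, each restricted to its support. This gives a probability measure $\nu^a$ with these marginals, whose atoms satisfy $p_e(\xi_{e^+})=\xi_{e^-}$ for $e\notin J$. For $e\in J$, both sides of this equation have law $\delta_{a_e}$, so it holds as well. Hence $\sum_a\lambda^a\nu^a$ is a probability measure on $\Omega_2$ with marginals $w_Z$. By Lemma~\ref{lem:points}, it is a representing measure.
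\end{proof}

Algorithm~\ref{alg} carries out this test. There are at most $|\F|^2$ crossings, so its second and third steps take polynomially many operations. If $\beta=0$, then $\Gamma$ is a forest. If the strata are also untwisted, the count in Section~\ref{ss:end} applies. The north-west corner construction then handles at most $N\le1+m(R-1)$ atoms at each of its at most $|\F|$ stages. This proves Theorem~\ref{thm:test}.\qed

\begin{algorithm}[ht]
\caption{Finding a representing measure on an arbitrary cover}\label{alg}
\begin{algorithmic}[1]
\Require A frame $\F$ and a vector $\y$ that is flat on it
\State Compute the atoms and weights of each $\mu_A$, for instance as in \cite{HL}.
\State Compute the strata, the links and the rank graph $\Gamma$.
\State In each stratum, label the atoms of one member and carry the labels along all inclusions. If two labels conflict, \Return ``no representing measure''.
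\State If $\Gamma$ is a forest, \Return the north-west corner measure of Lemma~\ref{lem:forest}.
\State If \eqref{lp} has no nonnegative solution, \Return ``no representing measure''.
\State \Return the measure $\sum_a\lambda^a\nu^a$ of Proposition~\ref{prop:lp}.
\end{algorithmic}
\end{algorithm}

\section{Proof of Theorem~\ref{thm:sharp}}

The `if' statements in (a) and (b) follow from Theorem~\ref{thm:main}, because functions ordered like $\rho$ have the same family of superlevel sets above level $1$. For the other statements we build abstract systems that cannot be glued, and turn them into moment vectors.

\subsection{From systems to moment vectors}

\begin{lemma}\label{lem:real}
Let $E$ be a system on a closed frame $\F$. Let each $E_A$ carry a probability measure of full support, and let the restriction maps preserve these measures. Assume that $\F$ is full or that $E$ is a covering. If some element of some $E_A$ lies on no section, then $A\mapsto|E_A|$ does not force a measure.
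\end{lemma}
\begin{proof}
Identify each $E_A$ with a set of real numbers, and map $E_B$ to $\R^B$ by $\xi\mapsto(\xi|_{A(k)})_{k\in B}$. Under either assumption this map is injective, and it turns restrictions into coordinate projections. Since $\F$ is closed, the image measures on any two cliques have the same marginal on their intersection. Their moments thus define a vector $\y$ that satisfies \eqref{lmi} with $\g_i=1$.

Take $\omega\ge\max_A|E_A|$. Polynomials of degree at most $s-1$ interpolate arbitrary values at $s$ distinct points, so $\M_A^{\omega-1}(\y)$ and $\M_A^\omega(\y)$ both have rank $|E_A|$. Hence $\y$ is flat on $\F$, and its system of atoms is a copy of $E$. By Lemma~\ref{lem:points}, it has no representing measure.
\end{proof}

\subsection{The three constructions}
For (a), let $\rho\equiv r$ and suppose that \eqref{tc} fails. Adding sheets if necessary, we find a nontrivial $r$-sheeted covering of $\F$. Apply Lemma~\ref{lem:real} to it, with uniform weights.

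For (b), let $H$ be a nontrivial $s$-sheeted covering of $\F_t$, where $t\ge2$. Put $E_A=[\rho(A)]\times H_A$ on $\F_t$ and $E_A=[\rho(A)]$ elsewhere. Restriction to $A$ acts on the first factor by $j\mapsto\min\{j,\rho(A)\}$. It acts on the second factor as in $H$ if $A\in\F_t$, and forgets that factor otherwise. Give the first factor the image of the uniform measure on $[R]$ under $j\mapsto\min\{j,\rho(A)\}$, give the second the uniform measure, and take the product. A section of $E$ induces a section of $H$, so some element lies on no section. The function $|E_A|$ equals $s\rho$ on $\F_t$ and $\rho$ elsewhere, so it is ordered like $\rho$. By Lemma~\ref{lem:real}, it does not force a measure.

For (c), the ranks must be kept exactly. Suppose $\beta>0$, and let $t\ge2$ be the largest integer for which $\F_t$ has a nontrivial two-sheeted covering $H$. By maximality, $H$ has a section $\sigma$ over $\F_{t+1}$. With $[0]=\varnothing$, put
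\[
E_A=\begin{cases}[\rho(A)-1]\sqcup\{*\}&\text{if }\rho(A)<t,\\ [t-2]\sqcup H_A\sqcup\{t+1,\dots,\rho(A)\}&\text{if }\rho(A)\ge t.\end{cases}
\]
Then $|E_A|=\rho(A)$. The restriction $E_B\to E_A$ fixes every integer that belongs to $E_A$. If $\rho(A)<t$, it sends all other elements to $*$. If $\rho(A)\ge t$, it acts on $H_B$ as in $H$ and sends each integer $j>\rho(A)$ to $\sigma_B|_A$.

The only case of the composition rule that is not immediate has $A\subseteq B\subseteq C$ and an integer $j\in E_C$ with $j>\rho(A)\ge t$. Restricting in two steps gives $\sigma_B|_A$ if $j\le\rho(B)$, and $(\sigma_C|_B)|_A$ otherwise. Both equal $\sigma_C|_A$, as required.

Give each integer a small weight $\varepsilon>0$, and give $*$ the remaining mass. Give both elements of $H_A$ the weight $\frac12(1-(t-2)\varepsilon)$, but subtract $(\rho(A)-t)\varepsilon$ from the weight of $\sigma_A$ if $\rho(A)>t$. These are probability measures of full support, and the restrictions preserve them.

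Let $\mathcal C$ be a component of $\F_t$ over which $H$ has no section. One exists, because a two-sheeted covering with a section is trivial. Suppose that a section $\xi$ of $E$ passes through an element of $H_A$, where $A\in\mathcal C$. Within $\F_t$, an element lies in $[t-2]$ if and only if its restriction does. Hence no $\xi_B$ with $B\in\mathcal C$ lies in $[t-2]$. Replacing each integer $\xi_B>t$ with $\sigma_B$ then gives a section of $H$ over $\mathcal C$, a contradiction. By Lemma~\ref{lem:real}, $\rho$ does not force a measure.\qed

\section{Proof of Theorem~\ref{thm:low}}

In this section a \emph{face} is any subset of a clique. For a finitely atomic probability measure $\nu$, we write $\nu_A$ for its marginal on $A$ and $\#\nu$ for its number of atoms.

\subsection{Necessity}
Suppose that (ii) fails, and take $\g_i=1$. We use two standard obstructions (see \cite{Vor,LSW}) and count their atoms.

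First let $k_1,\dots,k_\ell$ be a chordless cycle of $G$ with $\ell\ge4$. A clique meets it in at most one vertex or in two consecutive ones. Let each variable on the cycle be uniform on $\{\pm1\}$, and set all other variables to zero. Within cliques, impose $x_{k_j}=x_{k_{j+1}}$ for $j<\ell$ and $x_{k_\ell}=-x_{k_1}$. This defines consistent measures on the faces, each with at most two atoms. No point of $\R^n$ satisfies all these equations.

Otherwise, some set $W$ of $\ell\le r+1$ pairwise adjacent variables lies in no clique, and necessarily $\ell\ge3$. On a face $A$, give mass $1/(\ell-1)$ to each unit vector $\mathbf e_k$ with $k\in A\cap W$, and give the remaining mass to the origin. Since $|A\cap W|\le\ell-1$, these are consistent probability measures with at most $\ell-1\le r$ atoms. Under a joint measure, the $\ell$ events $\{x_k=1\}$ with $k\in W$ would be pairwise disjoint up to null sets, with total probability $\ell/(\ell-1)>1$.

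In both cases the atoms on each face are affinely independent, so the moment vector is flat on the pairwise frame for every $\omega\ge2$. A representing measure would have the given marginals by Theorem~\ref{thm:CF}, which is impossible. So (i) fails.

\subsection{Sufficiency}
Assume (ii), and let $\y$ be as in (i). The clique measures agree on pairwise intersections. Hence every face $A$ has a well-defined marginal $\mu_A$, and $\#\mu_A\le r$. We abbreviate $D\cup\{k\}$ to $D+k$ and use the following observation.
\begin{itemize}
\item[($\star$)] Let $\nu,\nu'$ be finitely atomic probability measures on $\R^B$ and let $D\subseteq B$. If $\nu_{D+k}=\nu'_{D+k}$ and $\#\nu_{D+k}=\#\nu_D$ for all $k\in B$, then $\nu=\nu'$.
\end{itemize}
Indeed, under both measures $\x_D$ has the same law and each $x_k$ is the same function of $\x_D$.

Call $D$ \emph{lean} for $\nu$ if $\#\nu_D>|D|$. The empty set is lean, and a lean set stays lean when one adds a variable that raises the number of atoms. If $\#\nu\le r$, lean sets have at most $r-1$ elements.

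\begin{lemma}\label{lem:fill}
Suppose that all subsets of $Q\subseteq[n]$ with at most $r+1$ elements are faces. Then there is a measure $\nu$ on $\R^Q$ with $\#\nu\le r$ and $\nu_B=\mu_B$ for every face $B\subseteq Q$.
\end{lemma}
\begin{proof}
Among the faces $D\subseteq Q$ with $\#\mu_D>|D|$, choose $D_0$ to maximize $\#\mu_{D_0}$. Then $|D_0|\le r-1$, and maximality gives $\#\mu_{D_0+k}=\#\mu_{D_0}$ for all $k\in Q$. So $x_k$ is a function of $\x_{D_0}$ under $\mu_{D_0+k}$. Pushing $\mu_{D_0}$ forward by these functions gives a measure $\nu$ on $\R^Q$ with $\#\nu=\#\mu_{D_0}\le r$ and $\nu_{D_0+k}=\mu_{D_0+k}$ for all $k\in Q$.

Call $C\subseteq Q$ a \emph{base} if it is lean for $\nu$, if $\#\nu_C=\#\nu$, and if $\nu_{C+k}=\mu_{C+k}$ for all $k\in Q$. Thus $D_0$ is a base. If $C$ is a base and $k,l\in Q$, then $C+l+k$ has at most $r+1$ elements. It is therefore a face, and ($\star$) gives $\nu_{C+l+k}=\mu_{C+l+k}$. Consequently, every lean set $C'\subseteq C+l$ with $\#\nu_{C'}=\#\nu$ is again a base.

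Fix a face $B\subseteq Q$. Let $D\subseteq B$ be maximal among the lean subsets of $B$ that lie in some base, and let $C\supseteq D$ be a base. Suppose $\#\nu_{D+l}>\#\nu_D$ for some $l\in B$. Then $D+l$ is lean. Add elements of $C$ to it, one at a time, for as long as one of them raises the number of atoms. The result is a lean set $C'\subseteq C+l$ such that $\x_{C'}$ determines $\x_C$ under $\nu$. So $\#\nu_{C'}=\#\nu$, and $C'$ is a base containing $D+l$. This contradicts the choice of $D$.

Hence $\#\nu_{D+l}=\#\nu_D$ for all $l\in B$. Also $\nu_{D+l}=\mu_{D+l}$, because $D+l\subseteq C+l$. By ($\star$), $\nu_B=\mu_B$.
\end{proof}

By (ii), Lemma~\ref{lem:fill} gives a measure $\nu^Q$ for each maximal set $Q$ of pairwise adjacent variables. Given two such sets $Q$ and $Q'$, choose a maximal $D\subseteq Q\cap Q'$ that is lean for $\nu^Q$. For each $k\in Q\cap Q'$, the set $D+k$ is a face and $\#\nu^Q_{D+k}=\#\nu^Q_D$. By ($\star$), the measures $\nu^Q$ and $\nu^{Q'}$ have the same marginal on $Q\cap Q'$.

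Since $G$ is chordal, the sets $Q$ can be ordered to satisfy \eqref{rip} \cite{BP}. Under \eqref{rip}, probability measures that agree on pairwise intersections are the marginals of one measure; see \cite{Vor} or \cite[Lemma~6.4]{Las06}. Each $\Delta_i$ lies in some $Q$, so this measure has the marginals $\mu_{\Delta_i}$. It therefore represents $\y$ and is supported on the finite set $\X\subseteq K$.\qed

\section{Examples}

We first recover the known criteria, and then turn to covers that they cannot handle.

\subsection{Running intersections and rank-one overlaps}\label{ss:old}
Assume the hypotheses of \cite[Theorem~1.1]{FF}. Let $\F$ consist of the cliques and the nonempty sets $\Sigma_i=\Delta_i\cap\Delta_{j(i)}$. If a set $A$ lies in $\Delta_i$ and in an earlier clique, then $A\subseteq\Sigma_i$ by \eqref{rip}. So every clique containing $A$ is joined to the first such clique by a path of edges $\{i,j(i)\}$ with $\Sigma_i\supseteq A$. Taking $A=\{k\}$ shows that $\F$ is a frame, and $\y$ is flat on it.

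Taking $A\in\F_t$ shows that a section of a system on $\F_t$ is the same as a choice of values on the cliques in $\F_t$ that agree across each edge $\{i,j(i)\}$ with $\Sigma_i\in\F_t$. These edges form a forest. In a covering, any value on one clique can be propagated along this forest, so \eqref{tc} holds. The forest has $c_t$ components, as one sees from the constant system $\{0,1\}$. With $\rho(\varnothing)=1$, it follows that
\[
N=\sum_{i=1}^m\rho(\Delta_i)-\sum_{i=2}^m\rho(\Sigma_i).
\]
In \cite[\S5.1]{FF}, for instance, $|\X|=4$ and $N=3$, which accounts for the segment of representing measures found there.

Under the hypotheses of \cite[Theorem~3.7]{Las06}, use the pairwise frame. Overlaps of rank one are flat because $y_{\mathbf 0}>0$. For $t\ge2$, the family $\F_t$ contains only cliques, and no two of these are comparable. Its components are points, so \eqref{tc} holds again.

\subsection{Planar meshes}\label{ss:mesh}
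Triangulate a polygon and attach variables to its cells (vertices, edges and triangles), with at least one at each vertex. For a cell $\tau$, let $A_\tau$ collect the variables attached to $\tau$ and to its faces. Take the sets $A_\tau$ of the triangles as cliques. All the sets $A_\tau$ together form a closed frame, ordered like the cells.

The order complex of $\F_t$ is a subcomplex of the barycentric subdivision. It is a deformation retract of the union $O_t$ of the relatively open cells of rank at least $t$. A finite planar complex collapses to a graph, so its components are simply connected exactly when its first Betti number vanishes. Hence
\[
\eqref{tc}\iff\beta=0\iff\text{none of the regions $O_2,\dots,O_R$ has a hole.}
\]
If every cell carries a variable, as for cubic Lagrange elements, the frame is full. Theorems~\ref{thm:main} and \ref{thm:sharp}(c) then show that \emph{a rank function forces a measure if and only if none of these regions has a hole}.

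For a concrete POP, take an $L\times L$ grid of nodes and cut each square along a diagonal. Write $v\sim v'$ for neighbouring nodes. Let $W$ be a union of $c\ge1$ disjoint square blocks of nodes, with no edge between different blocks. Attach a variable $u_v$ to every node and a second variable $z_v$ to every $v\in W$, and minimize
\[
f=\sum_v(u_v^2-u_v)^2+\sum_{v\in W}(z_v^2-u_v)^2+\sum_{v\sim v'}(u_v-u_{v'})^2+\sum_{\substack{v\sim v'\\v,v'\in W}}(z_v-z_{v'})^2.
\]
The minimizers are the origin and the $2^c$ points at which $u\equiv1$ and $z$ is a constant $\pm1$ on each block. Let $\y$ be the moment vector of the uniform measure on them, with $\omega=2$. It is optimal for \eqref{mom}, because $f$ is a sum of squares of quadratics supported on cliques.

A cell with a vertex in $W$ has three atoms, and any other cell has two. The atoms are affinely independent in both cases, so $\y$ is flat. The region $O_2$ is the whole square, and $O_3$ deformation retracts onto the $c$ blocks. Corollary~\ref{cor:pop} therefore certifies exactness from the ranks alone, with cliques of at most six variables. Here $|\X|=2^c+1$ and $N=c+2$.

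Neither earlier criterion applies for $L\ge3$. No overlap has rank one, and the triangles violate \eqref{rip}. Moreover, the grid has treewidth $L$, so any cover for $f$ that satisfies \eqref{rip} has a clique with more than $L$ variables.

\subsection{Two cases in which \eqref{tc} fails}\label{ss:fail}
The counterexample in \cite[\S5.3]{FF} has the cliques $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$, and all ranks equal $2$. For the pairwise frame, $\F_2$ is a hexagon and the atoms form its connected double covering. The only stratum is twisted, and Algorithm~\ref{alg} reports in its third step that there is no representing measure.

On a frame that is not full, the ranks may force a measure although \eqref{tc} fails. Take the surface of an octahedron with one variable per vertex. Prescribe rank $2$ on the vertices and rank $3$ on the edges and triangles. Then $\F_3$ is homotopy equivalent to a sphere with six punctures, so $\beta>0$. However, each vertex variable of a triangle separates one of its three atoms from the other two. Different vertices single out different atoms, because the edges have rank $3$. Label each atom by the axis of the octahedron through the vertex that singles it out. The labels agree across edges, so the local atoms and their weights assemble into a representing measure with three atoms. Thus Theorem~\ref{thm:sharp}(c) needs its fullness assumption, while the test of Theorem~\ref{thm:test} applies to every frame.

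\end{document}
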